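\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dK}{d_{\mathrm K}}

\begin{document}
\title{Sharp Convergence Rates for the Gr\"unwald--Letnikov\\ Kolmogorov--Smirnov Test of Self-Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The GL--KS statistic compares increments of a fractional Brownian motion at two scales after a Gr\"unwald--Letnikov filter of order $\alpha$. It is known to converge to a Gaussian supremum when $d=H-\alpha<1/2$. We determine the speed of this convergence and find a phase transition inside the short-memory region. The Kolmogorov distance to the limit is $O(n^{-1/2}\log^{5/2}n)$ for $d\le1/4$ and for $d=1/2$, and has exact order $n^{2d-1}$ for $1/4<d<1/2$. Adding one Gaussian variable to the limit restores the fast rate for every $d\le1/2$. For equal sample sizes that rate is optimal up to the logarithm. Under persistence the results extend to the truncated filter, with a shorter burn-in than was previously required. The main tool is a Koml\'os--Major--Tusn\'ady type coupling for empirical processes of Gaussian sequences with summable correlations.
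\end{abstract}

\textbf{Keywords:} Hurst exponent; Kolmogorov--Smirnov test; Gr\"unwald--Letnikov derivative; Berry--Esseen bound; Strong approximation

\section{Introduction}

The increments of a fractional Brownian motion (fBm) have the same law at every scale once they are rescaled with the Hurst exponent $H$ \cite{MVN}. Bianchi \cite{Bianchi} built a test on this property, using the Kolmogorov--Smirnov (KS) distance between rescaled samples. For $H>1/2$, long memory destroys the usual $\sqrt n$ asymptotics of empirical processes \cite{DT}.

Angelini \cite{A1} proposed to apply a Gr\"unwald--Letnikov (GL) filter of order $\alpha$ first. His main theorem \cite[Theorem 3.7]{A1} states that, if $H>1/2$ and $H-\alpha<1/2$, the resulting GL--KS statistic converges in law to the supremum of a Gaussian process. A revised version \cite{A2} extends it to any two scales. The purpose of the filter is to make convergence fast, but neither form of the theorem gives a rate.

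The general results known to us do not supply a sharp rate either. The empirical central limit theorem for short-memory Gaussian sequences \cite{CM} is qualitative. For independent data, Koml\'os, Major and Tusn\'ady \cite{KMT} couple the normalized empirical process to a Brownian bridge with error $n^{-1/2}\log n$. For dependent data, Dedecker, Merlev\`ede and Rio obtain $n^{-\epsilon}$ with $\epsilon<1/22$ under a $\beta$-dependence condition \cite{DMR13}, and at best $n^{-1/6}$, up to logarithms, under absolute regularity \cite{DMR14}. Their couplings are also sequential in $n$, which ours is not. Basse-O'Connor and Kramer-Bang \cite{BK} reach $n^{-1/2}\log n$ for vectors of functionals of a Gaussian sequence. They require geometrically decaying Hermite coefficients, which excludes indicators.

This paper makes two contributions.
\begin{itemize}
\item \emph{The rate of the GL--KS test.} Theorem \ref{thm:main} shows that the error is $n^{-1/2}$, up to logarithms, for $H-\alpha\le1/4$, and has exact order $n^{2(H-\alpha)-1}$ for $1/4<H-\alpha<1/2$. It gives a corrected reference law that removes the slow term. It covers all $H\in(0,1)$ and the endpoint $H-\alpha=1/2$. Theorem \ref{thm:trunc} treats the filter computed from a finite record.
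\item \emph{A coupling for dependent Gaussian data.} Theorem \ref{thm:kmt} gives error $n^{-1/2}\log^{5/2}n$ in the supremum norm. Apart from non-degeneracy it needs only summable correlations, with no decay rate and no mixing condition.
\end{itemize}

The coupling uses the Ornstein--Uhlenbeck interpolation by which Ledoux, Nourdin and Peccati \cite{LNP}, following Otto and Villani \cite{OV}, bound Wasserstein distances by Stein discrepancies. Stein's method was brought to strong embeddings by Chatterjee \cite{Ch}. Here the semigroup acts on the indicator functions, so each Hermite component is replaced by noise at its own speed. Every dyadic scale then costs about $n^{-1/2}$.

Section \ref{sec:pre} states the problem and two approximation tools. Section \ref{sec:main} applies them to the GL--KS test, and Section \ref{sec:end} concludes. The tools are proved in Appendices \ref{app:A} and \ref{app:B}.

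\section{Preliminaries and problem statement}\label{sec:pre}

Let $B$ be a two-sided fBm with $H\in(0,1)$. Fix $\alpha\ge0$, a step $h>0$ and integer scales $1\le a<b$. Put $d=H-\alpha$ and $\omega_k=(-1)^k\binom\alpha k$. The filtered increments are
\begin{equation}\label{eq:X}
X^{(\nu)}_i=\varsigma^{-1}\nu^{-H}\sum_{k\ge0}\omega_k\,(B_{i+\nu-k\nu h}-B_{i-k\nu h}),\qquad \nu\in\{a,b\},\ i\in\mathbb Z,
\end{equation}
where $\varsigma$ makes the variance equal to one. By self-similarity, $\varsigma$ does not depend on $\nu$. The residues of $i$ modulo $\nu$ are the crossed branches of \cite{A1}, where the smaller scale is $1$. Write $\rho_{\mu\nu}(k)=\E[X^{(\mu)}_kX^{(\nu)}_0]$. The GL--KS statistic is
\[
D^\dagger_{n,m}=\sqrt{\frac{nm}{n+m}}\;\sup_{x\in\R}\Big|\frac1n\sum_{i=0}^{n-1}\ind_{\{X^{(a)}_i\le x\}}-\frac1m\sum_{j=0}^{m-1}\ind_{\{X^{(b)}_j\le x\}}\Big|.
\]

Below, $Z,Z',Z_1,Z_2,\dots$ are independent standard normal variables, with density $\phi$ and distribution function $\Phi$. We write $\|\cdot\|_\infty$ for the supremum over $x$ and $\|\cdot\|_p$ for the $L^p(\PP)$ norm. The Kolmogorov distance is $\dK(S,T)=\sup_t|\PP(S\le t)-\PP(T\le t)|$. Positive constants $c,C$ may change from line to line and never depend on the sample sizes.

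Let $P_q=He_q/\sqrt{q!}$ be the orthonormal Hermite polynomials. For a bounded sequence $\sigma=(\sigma_q)_{q\ge1}$ of non-negative numbers, define
\[
c_q(x)=\E[\ind_{\{Z\le x\}}P_q(Z)]=-\frac{\phi(x)P_{q-1}(x)}{\sqrt q},\qquad G_\sigma(x)=\sum_{q\ge1}\sigma_qZ_qc_q(x).
\]
For $\sigma\equiv1$ this is a Brownian bridge in the time $\Phi(x)$. In general, Parseval's identity gives $\E(G_\sigma(x)-G_\sigma(y))^2\le\sup_q\sigma_q^2\,|\Phi(x)-\Phi(y)|$. So $G_\sigma$ has continuous paths vanishing at $\pm\infty$. By Dudley's bound and Gaussian concentration, for every interval $J$ and $p\ge2$,
\begin{equation}\label{eq:osc}
\Big\|\sup_{x,y\in J}|G_\sigma(x)-G_\sigma(y)|\Big\|_p\le C\sup_q\sigma_q\,\sqrt{p\,\PP(Z\in J)}.
\end{equation}

\subsection{Problem statement and two approximation tools}

We let $n,m\to\infty$ with
\begin{equation}\label{eq:ratio}
\frac n{n+m}=\lambda+O(n^{-1/2}),\qquad\lambda\in(0,1).
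\end{equation}
If all increments of one path are used, then $n-m=b-a$ and $\lambda=1/2$. For $d\le1/2$ the limit process is $\widetilde U=G_\tau$, where
\begin{equation}\label{eq:tau}
\tau_q^2=\sum_{k\in\mathbb Z}\big[(1-\lambda)\rho_{aa}(k)^q+\lambda\rho_{bb}(k)^q-2\min(\lambda,1-\lambda)\rho_{ab}(k)^q\big].
\end{equation}
For $\lambda=1/2$ this is the process of \cite{A1,A2}. For other $\lambda$, the cross term in \cite{A1} has the factor $\sqrt{\lambda(1-\lambda)}$; Proposition \ref{prop:cov} shows that $\min(\lambda,1-\lambda)$ is the right factor for samples with a common origin. Our problem is to find the order of $\dK(D^\dagger_{n,m},\|\widetilde U\|_\infty)$.

The first tool concerns any centered Gaussian vector $(X_i)_{i\le N}$, $N\ge8$, with unit variances and correlation matrix $R$, which may be singular. Given real weights $w_i$, put
\begin{equation}\label{eq:F}
F(x)=\frac1{\sqrt N}\sum_iw_i\big(\ind_{\{X_i\le x\}}-\Phi(x)\big),\qquad\sigma_q^2=\frac1N\sum_{i,j}w_iw_jR_{ij}^q.
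\end{equation}
Then $F$ and $G_\sigma$ have the same covariance. For a constant $K\ge1$, consider the following conditions.
\begin{itemize}
\item[(H1)] $|w_i|\le K$ and $\sum_j|R_{ij}|\le K$ for all $i$.
\item[(H2)] The indices can be split into at most $K$ classes so that $R$, restricted to the union of any two classes, has smallest eigenvalue at least $1/K$.
\item[(H3)] $\sigma_q^2\ge1/K$ for all $q\ge2$.
\end{itemize}
No lower bound on $\sigma_1$ is assumed. This matters because the GL filter makes $\sigma_1$ tend to zero.

\begin{theorem}[Gaussian coupling]\label{thm:kmt}
Under (H1)--(H3), $F$ and $G_\sigma$ can be defined on one probability space so that, with $C$ depending only on $K$,
\[
\big\|\,\|F-G_\sigma\|_\infty\big\|_p\le C\,\frac{p^{3/2}\log N}{\sqrt N}\qquad\text{for all }p\ge\log N.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:A}.\end{proof}

The second tool measures the effect of a small first Hermite component.

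\begin{proposition}[Rank-one perturbation]\label{prop:pert}
Let $1/K\le\tau_q\le K$ for $q\ge2$. For $0\le\epsilon\le K$ put $U_\epsilon=\epsilon Z_1c_1+\sum_{q\ge2}\tau_qZ_qc_q$ and $\Delta_\epsilon(t)=\PP(\|U_\epsilon\|_\infty>t)-\PP(\|U_0\|_\infty>t)$. Then, with constants independent of $\epsilon$:
\begin{itemize}
\item[(a)] $\|U_\epsilon\|_\infty$ has a density bounded by $C$;
\item[(b)] $0\le\Delta_\epsilon(t)\le C\epsilon^2(1+t)^{-2}$ for all $t>0$;
\item[(c)] $\sup_t\Delta_\epsilon(t)\ge c\epsilon^2$ for all sufficiently small $\epsilon$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix \ref{app:B}.\end{proof}

\section{Convergence rate of the GL--KS test}\label{sec:main}

Join the two samples into one vector of length $N=n+m$. Give the first sample the weight $\sqrt{m/n}$ and the second the weight $-\sqrt{n/m}$. In the notation \eqref{eq:F}, $D^\dagger_{n,m}=\|F\|_\infty$ and
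\[
\sigma_1^2=\frac{nm}{N}\operatorname{Var}\Big(\frac1n\sum_{i=0}^{n-1}X_i^{(a)}-\frac1m\sum_{j=0}^{m-1}X_j^{(b)}\Big).
\]

\subsection{The filtered samples in the spectral domain}

\begin{proposition}\label{prop:cov}
Let $d\le1/2$ and assume \eqref{eq:ratio}.
\begin{itemize}
\item[(a)] Each $\rho_{\mu\nu}$ is absolutely summable and is $O(1/|k|)$. There are $\delta>0$ and $K$, independent of $n,m$, such that $|R_{ij}|\le1-\delta$ for $i\ne j$ and (H1), (H2) hold.
\item[(b)] $\inf_{q\ge2}\tau_q>0$ and $\sum_{q\ge2}|\sigma_q^2-\tau_q^2|=O(n^{-1/2})$. Hence (H3) holds for large $n$.
\item[(c)] If $d<1/2$, then $\tau_1=0$; moreover $\sigma_1^2\asymp n^{2d-1}$ for $d>0$, and $\sigma_1^2=O(n^{-1}\log n)$ for $d\le0$. If $d=1/2$, then $\tau_1>0$ and $\sigma_1^2=\tau_1^2+O(n^{-1/2})$.
\end{itemize}
\end{proposition}

\begin{proof}
The harmonizable representation of fBm gives $\rho_{\mu\nu}(k)=\int_\R e^{ik\vartheta}g_\mu\overline{g_\nu}\,d\vartheta$, where
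\[
g_\nu(\vartheta)=\sqrt\nu\,g(\nu\vartheta),\qquad g(\vartheta)=c\,(1-e^{-ih\vartheta})^\alpha(e^{i\vartheta}-1)|\vartheta|^{-H-1/2}.
\]
Near zero, $g_\mu\overline{g_\nu}$ is $|\vartheta|^{1-2d}$ times a smooth non-vanishing function, and
\begin{equation}\label{eq:quot}
|g_b(\vartheta)/g_a(\vartheta)|\longrightarrow(b/a)^{1-d}>1\qquad(\vartheta\to0).
\end{equation}
Put $f_{\mu\nu}(\vartheta)=\sum_{l\in\mathbb Z}(g_\mu\overline{g_\nu})(\vartheta+2\pi l)$ and $\mathcal D_n(\vartheta)=n^{-1}\sum_{j=0}^{n-1}e^{ij\vartheta}$.

(a) The function $g_\mu\overline{g_\nu}$ is locally absolutely continuous. Near zero its derivative is $O(|\vartheta|^{-2d})$ if $d<1/2$, and is bounded if $d=1/2$. Its other singularities occur only for $\alpha>0$, at multiples $\vartheta_0$ of $2\pi/(abh)$, where the derivative is $O(1+|\vartheta-\vartheta_0|^{\alpha-1})$. So for some $p\in(1,2]$ the derivative has $L^p$ norm $O((1+|l|)^{-1-2H})$ on the $l$th period. Thus $f_{\mu\nu}$ is absolutely continuous with derivative in $L^p$. This gives $\rho_{\mu\nu}(k)=O(1/|k|)$. The Hausdorff--Young and H\"older inequalities give absolute summability, hence (H1).

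If $|\rho_{\mu\nu}(k)|=1$, then $e^{ik\vartheta}g_\mu=\pm g_\nu$ almost everywhere. By \eqref{eq:quot} this forces $\mu=\nu$, and then $k=0$. Since the correlations tend to zero, $\delta$ exists.

Choose $M$ with $\sum_{|k|\ge M/2}|\rho_{\mu\nu}(k)|\le\delta/4$ for all $\mu,\nu$. Classify the variables by scale and by time index modulo $M$. In a union of two classes, each variable has at most one other variable at time distance below $M/2$. The off-diagonal absolute row sums are therefore at most $1-\delta/2$, and Gershgorin's theorem gives (H2).

(b) Let $\theta_q=\sum_k[\rho_{aa}(k)^q+\rho_{bb}(k)^q-2\rho_{ab}(k)^q]$. The sums $\sum_k\rho_{\nu\nu}(k)^q$ are long-run variances, hence non-negative. So $\tau_q^2\ge\min(\lambda,1-\lambda)\theta_q$. By (a), $\theta_q\to2$ as $q\to\infty$. For fixed $q\ge2$,
\[
\theta_q=\lim_{n\to\infty}\int_{\R^q}n|\mathcal D_n(\vartheta_1+\dots+\vartheta_q)|^2\,\Big|\prod_lg_a(\vartheta_l)-\prod_lg_b(\vartheta_l)\Big|^2d\vartheta.
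\]
Take a point whose coordinates are small, non-zero and sum to zero. By \eqref{eq:quot}, the last factor is bounded below near it. The Fej\'er kernel $n|\mathcal D_n|^2$ has mass tending to $2\pi$ on each small neighbourhood of zero. Hence $\theta_q>0$, and so $\inf_{q\ge2}\tau_q>0$.

The diagonal terms contribute exactly $1$ to both $\sigma_q^2$ and $\tau_q^2$. The numbers of pairs at lag $k$ within the first sample, within the second and across the two differ from $n$, $m$ and $\min(n,m)$, respectively, by at most $\min(|k|,N)$. Therefore
\[
|\sigma_q^2-\tau_q^2|\le C(1-\delta)^{q-2}\Big(\Big|\frac nN-\lambda\Big|+\sum_{k\ge1}k^{-2}\min(1,k/N)\Big).
\]
Summing over $q\ge2$ proves (b).

(c) We have $\sum_k\rho_{\mu\nu}(k)=2\pi f_{\mu\nu}(0)$, which vanishes for $d<1/2$. Next,
\[
\sigma_1^2=\frac{nm}N\int_\R|g_a\mathcal D_n-g_b\mathcal D_m|^2d\vartheta,\qquad
|g_\nu\mathcal D_n|\le\frac Cn\min(1,n|\vartheta|)\min(1,|\vartheta|)^\alpha|\vartheta|^{-H-1/2},
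\]
where we used $|e^{i\nu\vartheta}-1|\le\nu|e^{i\vartheta}-1|$. Integration gives the upper bounds. For $|\vartheta|\le c/n$, both $\mathcal D_n$ and $\mathcal D_m$ are close to $1$, so by \eqref{eq:quot} the integrand is at least $c|\vartheta|^{1-2d}$. Hence $\sigma_1^2\ge cn^{2d-1}$ for every $d\le1/2$.

For $d=1/2$ we have $f_{\mu\nu}(\vartheta)=f_{\mu\nu}(0)+O(|\vartheta|)$, since the terms $l\ne0$ sum to $O(\vartheta^2)$. Fold the integral onto $[-\pi,\pi]$ and replace $f_{\mu\nu}$ by $f_{\mu\nu}(0)$. This changes $\sigma_1^2$ by $O(n^{-1}\log n)$ and produces \eqref{eq:tau} with $n/N$ in place of $\lambda$. The lower bound on $\sigma_1$ then gives $\tau_1>0$.
\end{proof}

\begin{remark}
The arguments for (H2) and (H3) also apply, with $w_i=1$, to any stationary Gaussian sequence with $\sum_k|\rho(k)|<\infty$ and $\sum_k\rho(k)^q>0$ for all odd $q\ge3$. Theorem \ref{thm:kmt} thus covers its ordinary empirical process. No coupling has error $o(N^{-1/2})$, because $F$ has jumps of size $N^{-1/2}$ and $G_\sigma$ is continuous.
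\end{remark}

\subsection{The rate and its phase transition}

Define the target rate and the corrected reference process by
\[
\varepsilon_n=n^{-1/2}\log^{5/2}n,\qquad U^*_{n,m}=\sigma_1Z_1c_1+\sum_{q\ge2}\tau_qZ_qc_q.
\]
For $d<1/2$ this is $\widetilde U-\sigma_1Z_1\phi$, with $Z_1$ independent of $\widetilde U$.

\begin{theorem}[Convergence rate of the GL--KS statistic]\label{thm:main}
Let $H\in(0,1)$ and $\alpha\ge0$ satisfy $d=H-\alpha\le1/2$, and assume \eqref{eq:ratio}. For all large $n$:
\begin{itemize}
\item[(i)] if $d\le1/4$ or $d=1/2$, then $\dK(D^\dagger_{n,m},\|\widetilde U\|_\infty)\le C\varepsilon_n$;
\item[(ii)] if $1/4<d<1/2$, then $cn^{2d-1}\le\dK(D^\dagger_{n,m},\|\widetilde U\|_\infty)\le Cn^{2d-1}$;
\item[(iii)] in every case, $\dK(D^\dagger_{n,m},\|U^*_{n,m}\|_\infty)\le C\varepsilon_n$;
\item[(iv)] if $n=m$, the distances in (i) and (iii) are at least $cn^{-1/2}$.
\end{itemize}
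\end{theorem}

\begin{proof}
By Proposition \ref{prop:cov}, Theorem \ref{thm:kmt} applies. Markov's inequality with $p=\log N$ gives $\PP(\|F-G_\sigma\|_\infty>C\varepsilon_n)\le1/N$. By Proposition \ref{prop:cov}(b),
\[
d_{\rm TV}(G_\sigma,U^*_{n,m})\le\sum_{q\ge2}d_{\rm TV}\big(\mathcal N(0,\sigma_q^2),\mathcal N(0,\tau_q^2)\big)\le C\sum_{q\ge2}|\sigma_q^2-\tau_q^2|\le Cn^{-1/2}.
\]
Since $\|U^*_{n,m}\|_\infty$ has a bounded density by Proposition \ref{prop:pert}(a), these two bounds prove (iii).

If $d=1/2$, Proposition \ref{prop:cov}(c) gives $d_{\rm TV}(U^*_{n,m},\widetilde U)\le Cn^{-1/2}$. If $d<1/2$, Proposition \ref{prop:pert}(b),(c) with $\epsilon=\sigma_1\to0$ gives
\[
\dK(\|U^*_{n,m}\|_\infty,\|\widetilde U\|_\infty)\asymp\sigma_1^2.
\]
For $d\le1/4$ this is $O(n^{-1/2})$. For $1/4<d<1/2$ it has order $n^{2d-1}$, and $\varepsilon_n=o(n^{2d-1})$. The triangle inequality and (iii) now give (i) and (ii).

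If $n=m$, the statistic takes values in $(2n)^{-1/2}\mathbb Z$. Both reference laws are continuous, and by \eqref{eq:osc} they give mass at least $1/2$ to a fixed bounded interval. Each therefore gives mass at least $cn^{-1/2}$ to some open gap of the lattice. This proves (iv).
\end{proof}

\begin{remark}[Choice of the filter order]
The value $d=1/4$ used in the simulations of \cite{A1} is exactly the edge of the fast region. The default order $\alpha=1/2$ of \cite{A2} gives the fast rate for $H\le3/4$, and the exact rate $n^{2H-2}$ for $H>3/4$. At $H=0.9$ this is $n^{-1/5}$. The unfiltered test has exact rate $n^{2H-1}$ for $1/4<H<1/2$. Since $\Delta_\epsilon\ge0$, the slow term always acts towards over-rejection. Critical values taken from $\|U^*_{n,m}\|_\infty$ remove it.
\end{remark}

\begin{remark}
If \eqref{eq:ratio} is weakened to $n/N\to\lambda$, the same proof gives all the upper bounds with the extra term $C|n/N-\lambda|$. In particular it recovers the qualitative limit theorem.
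\end{remark}

\subsubsection{Finite-sample truncation and burn-in}

Suppose the path is observed from time $-N_0$ onwards, so that $N_0\ge0$ is the burn-in length. Let $\widehat X_i^{(\nu)}$ keep the terms of \eqref{eq:X} with $i-k\nu h\ge-N_0$. Let $\widehat D_{n,m}$ be the statistic computed from these variables. The results of \cite{A1,A2} use a burn-in of order $n^\gamma$ with $\gamma>1/(2(1-d))$.

\begin{theorem}[Truncated filter]\label{thm:trunc}
Let $H>1/2$ and $d<1/2$, and assume \eqref{eq:ratio}.
\begin{itemize}
\item[(a)] For every $N_0\ge0$, with probability at least $1-C/n$,
\[
|\widehat D_{n,m}-D^\dagger_{n,m}|\le Cn^{\max(d,0)-1/2}\log^{3/2}n.
\]
Thus convergence needs no burn-in, and for $d\le0$ Theorem \ref{thm:main} holds for $\widehat D_{n,m}$.
\item[(b)] If $d>0$ and $N_0\ge n^\gamma$ with $\gamma>d/(1-d)$, then Theorem \ref{thm:main} holds for $\widehat D_{n,m}$, with $\sigma_1$ computed from the correlation matrix of the truncated samples.
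\end{itemize}
\end{theorem}

\begin{proof}
We start with a perturbation bound. Let $X$ satisfy (H1) and (H2), and let $E_i$ be centered Gaussian variables with $\|E_i\|_2\le e_i$. Then, with probability at least $1-C/N$,
\begin{equation}\label{eq:count}
\sup_x\sum_i\big|\ind_{\{X_i-E_i\le x\}}-\ind_{\{X_i\le x\}}\big|\le C\Big(\sqrt{\log N}\sum_ie_i+\log N\Big).
\end{equation}
Indeed, outside an event of probability $1/N$ we have $|E_i|\le2e_i\sqrt{\log N}$ for all $i$. Cut $\R$ into $N$ intervals of Gaussian measure $1/N$. For $x$ in one of them, the sum is at most the number of $i$ for which $X_i$ lies within $2e_i\sqrt{\log N}$ of that interval. This number has mean at most $1+C\sqrt{\log N}\sum_ie_i$. Lemma \ref{lem:lin}(b) with $p=2\log N$, Markov's inequality and a union bound give \eqref{eq:count}.

(a) We drop the scale from the notation. Put $E_i=X_i-\widehat X_i$ and $e_i=(1+N_0+i)^{d-1}$, where $i$ is the time index. We have $\omega_k=O(k^{-1-\alpha})$ and, for $J\ge1$,
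\[
\sum_{k,l\ge J}(kl)^{-1-\alpha}(1+|k-l|)^{2H-2}\le CJ^{2d-2}.
\]
So $\|E_i\|_2\le Ce_i$, as noted in \cite{A1}. Now \eqref{eq:count} gives the stated bound. Its consequences follow from Proposition \ref{prop:pert}(a), and the lattice argument is unchanged.

(b) Here $0<\alpha<1$. In the moving-average representation of fBm \cite{MVN}, $X_i^{(\nu)}=c\nu^{-H}\int\mathsf k(i-t)\,dW_t$, where $W$ is a Brownian motion and
\[
\mathsf k(u)=\sum_k\omega_k\beta(u-k\nu h),\qquad\beta(u)=(u+\nu)_+^{H-1/2}-u_+^{H-1/2}.
\]
Since $\sum_k\omega_k=0$, we may replace $\beta(u-k\nu h)$ by $\beta(u-k\nu h)-\beta(u)$. For $k\nu h\le u/2$, use $\beta'(u)=O(u^{H-5/2})$. For the other terms, use $\beta(u)=O(u^{H-3/2})$ and $\sum_k\beta(u-k\nu h)=O(u^{H-1/2})$. This gives $\mathsf k(u)=O(u^{d-3/2})$ as $u\to\infty$.

Let $\mathcal F$ be generated by the increments of $W$ before time $b-N_0$. Every $E_i$ is $\mathcal F$-measurable, and the kernel bound gives $\|\E[X_j|\mathcal F]\|_2\le Ce_j$. Hence $|\operatorname{Cov}(\widehat X_i,\widehat X_j)-R_{ij}|\le Ce_ie_j$. The correlation matrix $\widehat R$ of $\widehat X$ therefore satisfies
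\[
b_{ij}:=|\widehat R_{ij}-R_{ij}|\le C\big(e_ie_j+|R_{ij}|(e_i^2+e_j^2)\big).
\]
The row sums of $(b_{ij})$ are $O(N_0^{d-1}n^d)=o(1)$, by the condition on $\gamma$. So $\widehat R$ satisfies (H1) and (H2) with a larger $K$, and $|\widehat R_{ij}|\le1-\delta/2$ off the diagonal. For $q\ge2$,
\[
|\widehat R_{ij}^q-R_{ij}^q|\le q(1-\delta/2)^{q-2}(|R_{ij}|+b_{ij})\,b_{ij}.
\]
Since $\sum_ie_i^2\le C$, it follows that $\sum_{q\ge2}|\widehat\sigma_q^2-\sigma_q^2|=O(1/n)$. Standardizing $\widehat X_i$ changes it by $O(e_i^2)$ in $L^2$. By \eqref{eq:count}, this changes the statistic by $O(n^{-1/2}\log n)$ with probability at least $1-C/n$. It changes $N^{-1/2}\sum_iw_i\widehat X_i$ by $O(n^{-1/2})$ in $L^2$.

The proof of Theorem \ref{thm:main} now applies once we show $\widehat\sigma_1\asymp n^{d-1/2}$. The upper bound follows from Proposition \ref{prop:cov}(c) and $\sum_ie_i\le Cn^d$. For the lower bound, use the GL derivative of a power \cite[Section 2.2]{Pod}:
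\[
\sum_k\omega_k(v-k\nu h)_+^{H-1/2}\sim(\nu h)^\alpha\frac{\Gamma(H+1/2)}{\Gamma(d+1/2)}\,v^{d-1/2}\qquad(v\to\infty).
\]
Truncation does not affect the coefficient of $dW_t$ for $b\le t\le\min(n,m)/2$. After telescoping the sums over $i$ and $j$, this coefficient in the difference of the two sample means equals, uniformly in such $t$,
\[
c\big[a^{1-d}n^{-1}(n-t)^{d-1/2}-b^{1-d}m^{-1}(m-t)^{d-1/2}\big]+o(n^{d-3/2}).
\]
Put $t=Nv$ and divide by $N^{d-3/2}$. The limit could vanish identically in $v$ only if $\lambda=1/2$ and $a=b$. So the difference of the means has variance at least $cn^{2d-2}$, as required.
\end{proof}

\section{Conclusion}\label{sec:end}

Removing long memory does not by itself make the GL--KS statistic converge fast. For $0<H-\alpha<1/2$ the first Hermite component disappears from the limit, but its variance decays only like $n^{2(H-\alpha)-1}$. This term dominates the error when $H-\alpha>1/4$. A filter of order $\alpha\ge H-1/4$, or the rank-one correction, gives an error of order $n^{-1/2}$ up to logarithms. We do not know the best power of the logarithm. The results concern the test at a specified exponent; rates for the minimum-distance estimator are not treated here.

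\appendix

\section{Proof of the Gaussian coupling}\label{app:A}

In this appendix constants depend only on $K$, we take $p\ge\log N$, and $|\cdot|$ is the norm of a separable Hilbert space. Put $A_{ij}=w_iw_jR_{ij}$. By (H1), $\sum_j|A_{ij}|\le K^3$ and $\sigma_q^2\le K^3$. The maximum of $N$ variables has $L^p$ norm at most $e$ times the largest of their $L^p$ norms.

\subsection{Moment inequalities}

We use two standard inequalities. For independent Hilbert-valued $V_i$, symmetrization and the Kahane--Khintchine inequality give
\begin{equation}\label{eq:kk}
\Big\|\sum_i(V_i-\E V_i)\Big\|_p\le C\sqrt p\,\Big\|\sum_i|V_i|^2\Big\|_p^{1/2}.
\end{equation}
For a centered Gaussian vector $\eta$ with covariance at most $2KI$ and a smooth Lipschitz Hilbert-valued $f$, the Maurey--Pisier inequality \cite{Pis} gives
\begin{equation}\label{eq:mp}
\|f(\eta)-\E f(\eta)\|_p\le C\sqrt p\,\Big\|\sum_i|\partial_if(\eta)|^2\Big\|_p^{1/2}.
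\end{equation}

On a union of two classes, (H2) allows the familiar splitting
\begin{equation}\label{eq:split}
X_i=\varrho\eta_i+\kappa\xi_i,\qquad\kappa^2=1/(2K),\quad\varrho^2=1-\kappa^2.
\end{equation}
Here the $\xi_i$ are independent standard normal variables, independent of $\eta$. The Gaussian vector $\eta$ has unit variances and satisfies (H1) and (H2) with constant $2K$ and a single class. For bounded $f$ put $\bar f(y)=\E f(\varrho y+\kappa Z)$. Since $\bar f'(y)=(\varrho/\kappa)\E[Zf(\varrho y+\kappa Z)]$,
\begin{equation}\label{eq:bar}
|\bar f(\eta_i)|^2+|\bar f'(\eta_i)|^2\le C\,\E\big[|f(X_i)|^2\,\big|\,\eta\big].
\end{equation}

\begin{lemma}\label{lem:lin}
Assume (H1) and (H2). Let $f_i$ be measurable and Hilbert-valued with $|f_i|\le M$. Put $S=\sum_i(f_i(X_i)-\E f_i(X_i))$. Then:
\begin{itemize}
\item[(a)] $\|S\|_p\le C\sqrt p\,\|\sum_i|f_i(X_i)|^2\|_p^{1/2}$;
\item[(b)] $\|\sum_if_i(X_i)\|_p\le C(\sum_i\E f_i(X_i)+pM)$ if the $f_i$ are real and non-negative;
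\item[(c)] $\|S\|_p\le C(p\sum_i\E|f_i(X_i)|^2)^{1/2}+CpM$.
\end{itemize}
Part (b) also holds for arbitrary independent variables $X_i$.
\end{lemma}

\begin{proof}
For (a) it suffices to treat one class. Apply \eqref{eq:kk}, given $\eta$, to $\sum_i(f_i(X_i)-\bar f_i(\eta_i))$. Apply \eqref{eq:mp}, \eqref{eq:bar} and Jensen's inequality to $\sum_i\bar f_i(\eta_i)$. For (b), call the left side $y$. By (a), or by \eqref{eq:kk} in the independent case, $y\le\sum_i\E f_i(X_i)+C\sqrt{pMy}$. Solving for $y$ gives (b). Part (c) follows from (a) and from (b) applied to $|f_i|^2$.
\end{proof}

From now on $s\in[1/N,1]$, $r=\sqrt{1-s^2}$ and $\psi_x(z)=\phi((x-rz)/s)$. The next lemma gives a bound that does not deteriorate as $s$ decreases.

\begin{lemma}\label{lem:bil}
Let $u$ be a measurable Hilbert-valued function on $\R$ such that, for all $z$ and all vectors $e$,
\begin{equation}\label{eq:u}
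|u(z)|^2\le C\min\big(N,s^{-1}e^{z^2/2}\big),\qquad\E\langle u(Z),e\rangle^2\le C|e|^2.
\end{equation}
Then $T=\sum_{i,j}A_{ij}\psi_x(X_i)u(X_j)$ satisfies $\|T-\E T\|_p\le Cp\sqrt N$, uniformly in $x$ and $s$.
\end{lemma}

\begin{proof}
Write $\psi=\psi_x$, so $0\le\psi\le1$. First,
\[
\E|u(Z)|^2\le C\int\min(N\phi(z),1/s)\,dz\le Cp/s.
\]
Next, $\E[\psi(Z)^2|u(Z)|^2]\le Cp$. For $s\ge1/2$ this follows from the last display. For $s<1/2$ the expectation is at most $Cs^{-1}\int\psi^2dz\le C$. So Lemma \ref{lem:lin}(c) bounds the centered diagonal part of $T$ by $Cp\sqrt N$.

For the off-diagonal part, it suffices to treat sums over $i\in I$, $j\in J$, where $I$ and $J$ are disjoint and lie in a union of two classes. Indeed, by the usual decoupling identity, the sum over $i\ne j$ in one class is four times the average of such sums over all partitions $(I,J)$ of that class.

Use \eqref{eq:split}, and put $y_j=\sum_{i\in I}A_{ij}\psi(X_i)$ and $v_i=\sum_{j\in J}A_{ij}\bar u(\eta_j)$. The centered sum is $T_1+T_2+(T_3-\E T_3)$, where
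\[
T_1=\sum_{j\in J}y_j\big(u(X_j)-\bar u(\eta_j)\big),\quad T_2=\sum_{i\in I}\big(\psi(X_i)-\bar\psi(\eta_i)\big)v_i,\quad T_3=\sum_{i\in I}\bar\psi(\eta_i)v_i.
\]

By the Cauchy--Schwarz inequality,
\[
\sum_{j\in J}y_j^2|u(X_j)|^2\le C\sum_{i\in I}\beta_i\psi(X_i),\qquad\beta_i=\sum_{j\in J}|A_{ij}||u(X_j)|^2\le CN.
\]
A Gaussian convolution gives $\bar\psi\le s/\sqrt{s^2+r^2\kappa^2}\le s/\kappa$. Given $\eta$ and $(\xi_j)_{j\in J}$, the $\beta_i$ are fixed and the $\psi(X_i)$ are independent. Applying Lemma \ref{lem:lin}(b) conditionally, and then to $|u|^2$, we get
\[
\Big\|\sum_{i\in I}\beta_i\psi(X_i)\Big\|_p\le Cs\Big\|\sum_{j\in J}|u(X_j)|^2\Big\|_p+CpN\le CpN.
\]
Now \eqref{eq:kk}, given $\eta$ and $(\xi_i)_{i\in I}$, yields $\|T_1\|_p\le Cp\sqrt N$.

By the second bound in \eqref{eq:u}, the Hermite coefficients $u_q=\E[u(Z)P_q(Z)]$ satisfy $|u_q|\le C$. Hence
\[
\E|\bar u(Z)|^2+\E|\bar u'(Z)|^2=\sum_{q\ge0}(1+q)\varrho^{2q}|u_q|^2\le C.
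\]
Put $\Lambda=\sum_{j\in J}(|\bar u(\eta_j)|^2+|\bar u'(\eta_j)|^2)$. Its terms are at most $CN$ by \eqref{eq:bar}. So Lemma \ref{lem:lin}(b), applied to $\eta$, gives $\|\Lambda\|_p\le CpN$. The row sum bound on $A$ gives $\sum_i|v_i|^2\le C\Lambda$. Since $\bar\psi$ and $\bar\psi'$ are bounded, it also gives $\sum_{l\in I\cup J}|\partial_lT_3|^2\le C\Lambda$. Apply \eqref{eq:kk} to $T_2$, given $\eta$, and \eqref{eq:mp} to $T_3$. Both bounds are $Cp\sqrt N$.
\end{proof}

\subsection{Construction of the noise}

We need to write $\psi_y(z)$ as an inner product with a vector $u(z)$ satisfying \eqref{eq:u}. The Hermite expansion does this for moderate $z$. For large $z$ we use an auxiliary noise of variance $O(N^{-1}\log N)$.

Let $L=\lceil\log_2N\rceil+1$ and $\mathcal H=\ell^2\oplus L^2(\R)^L$. Let $\phi_v$ be the $\mathcal N(0,v^2)$ density, and let $\mathbf e_1,\mathbf e_2,\dots$ be the standard basis of $\ell^2$. Define
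\[
\chi(y)=N^{-1/2}\big(2^{-l/2}\phi_{2^{-l}}(y-\cdot)\big)_{1\le l\le L},\qquad
\Theta_s(y)=\sum_{q\ge1}\sigma_q\sqrt{1-r^{2q}}\,c_q(y)\,\mathbf e_q+\chi(y).
\]
Note that $|\chi(y)|^2\le L/N$.

\begin{lemma}\label{lem:rep}
There is a function $u_s:\R\to\mathcal H$, jointly measurable in $(s,z)$, that satisfies \eqref{eq:u} and
\[
\psi_y(z)=s\phi(y)+\langle\Theta_s(y),u_s(z)\rangle\qquad\text{for all }y,z\in\R.
\]
\end{lemma}

\begin{proof}
Mehler's formula reads
\begin{equation}\label{eq:mehler}
\psi_y(z)=s\phi(y)\sum_{j\ge0}r^jP_j(y)P_j(z)=-s\sum_{q\ge1}\sqrt q\,r^{q-1}c_q(y)P_{q-1}(z).
\end{equation}
Let $\mathcal T=\{z:e^{z^2/2}>Ns\}$. For $z\notin\mathcal T$ put
\[
u_s(z)=-\sum_{q\ge2}b_qP_{q-1}(z)\,\mathbf e_q,\qquad b_q=\frac{s\sqrt q\,r^{q-1}}{\sigma_q\sqrt{1-r^{2q}}}.
\]
The identity then holds by \eqref{eq:mehler}. Since $(1-r^{2q})/s^2=\sum_{j<q}r^{2j}\ge qr^{q-1}$, (H3) gives $b_q^2\le Kr^{q-1}$. Taking $y=z$ in \eqref{eq:mehler}, we obtain $|u_s(z)|^2\le Ks^{-1}e^{z^2/2}\le KN$. By orthonormality, $\E[\langle u_s(Z),e\rangle^2;Z\notin\mathcal T]\le K|e|^2$.

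To treat $\mathcal T$, choose $l$ with $s/4<2^{-l}\le s/2$ and put $v^2=s^2-4^{-l}$. Let $\zeta_{s,\mu}\in L^2(\R)^L$ have $l$th component $\sqrt N\,s\,2^{l/2}\phi_v(\cdot-\mu)$ and all other components zero. Gaussian convolution and Young's inequality give
\[
\langle\chi(y),\zeta_{s,\mu}\rangle=\phi\Big(\frac{y-\mu}s\Big),\qquad|\zeta_{s,\mu}|^2\le CN,\qquad\int\langle\zeta_{s,\mu},e\rangle^2d\mu\le4Ns|e|^2.
\]
For $z\in\mathcal T$ put $u_s(z)=\zeta_{s,rz}-s\zeta_{1,0}$. The identity holds, and $|u_s(z)|^2\le CN\le Cs^{-1}e^{z^2/2}$. We have $\phi\le1/(Ns)$ on $\mathcal T$ and $\PP(Z\in\mathcal T)\le1/(Ns)$. Therefore
\[
\E[\langle\zeta_{s,rZ},e\rangle^2;Z\in\mathcal T]\le\min(4/r,C/s)|e|^2\le C|e|^2.
\]
The term $s\zeta_{1,0}$ contributes at most $Cs|e|^2$.
\end{proof}

\subsection{Interpolation}

Let $\mathcal G=\{\Phi^{-1}(k/N):1\le k<N\}$. Let $\mathbf Z$ be an isonormal Gaussian process on $\mathcal H$, independent of $X$. For $x\in\mathcal G$ define
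\[
f_{s,x}(z)=\Phi\Big(\frac{x-rz}s\Big)-\Phi(x)=\sum_{q\ge1}r^qc_q(x)P_q(z),\qquad
W_s(x)=\frac1{\sqrt N}\sum_iw_if_{s,x}(X_i)+\mathbf Z(\Theta_s(x)).
\]
The law of $W_s\in\R^{\mathcal G}$ is weakly continuous in $s\in[1/N,1]$.

\emph{The velocity.} Put $S(x,y)=\sum_{i,j}A_{ij}\psi_x(X_i)\psi_y(X_j)$. Let $\varphi\in C_c^\infty(\R^{\mathcal G})$ and $s<1$. We have
\[
\partial_sf_{s,x}=sr^{-2}(f_{s,x}''-zf_{s,x}'),\qquad f_{s,x}'=-(r/s)\psi_x.
\]
Since $R_{ii}=1$, Gaussian integration by parts gives
\[
\E[(f''(X_i)-X_if'(X_i))g(X)]=-\sum_jR_{ij}\E[f'(X_i)\partial_jg(X)].
\]
So the first term of $W_s$ contributes $-(Ns)^{-1}\sum_{x,y}\E[S(x,y)\partial_{xy}\varphi(W_s)]$ to $\frac d{ds}\E\varphi(W_s)$. By \eqref{eq:mehler}, the covariance of the second term has derivative
\[
\partial_s\langle\Theta_s(x),\Theta_s(y)\rangle=2s\sum_qq\sigma_q^2r^{2q-2}c_q(x)c_q(y)=\frac2{Ns}\E S(x,y).
\]
Adding the two contributions,
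\begin{equation}\label{eq:der}
\frac d{ds}\E\varphi(W_s)=-\frac1{Ns}\sum_{x,y}\E\big[(S(x,y)-\E S(x,y))\,\partial_{xy}\varphi(W_s)\big].
\end{equation}

Put $\beta_i=w_i(Rw)_i/\sigma_1$. If $\sigma_1=0$, then $Rw=0$ and we put $\beta_i=0$. Since $|Rw|^2\le Kw^{\top}Rw=KN\sigma_1^2$, we have $\sum_i\beta_i^2\le CN$ however small $\sigma_1$ is. Let $Q_s(x)$ be the random vector
\[
\sum_{i,j}A_{ij}\psi_x(X_i)u_s(X_j)-\mathbf e_1\sum_i\beta_i\psi_x(X_i)
\]
minus its mean. Lemmas \ref{lem:bil} and \ref{lem:lin}(a) give $\|Q_s(x)\|_p\le Cp\sqrt N$. Since $\langle\Theta_s(y),\mathbf e_1\rangle=-\sigma_1s\phi(y)$, Lemma \ref{lem:rep} gives
\[
S(x,y)-\E S(x,y)=\langle\Theta_s(y),Q_s(x)\rangle.
\]
Integrating by parts in $\mathbf Z$, given $X$, turns \eqref{eq:der} into
\[
\frac d{ds}\E\varphi(W_s)=\E\big[\nabla\varphi(W_s)\cdot v_s(W_s)\big],\qquad
v_s(W_s)_x=-\frac1{Ns}\E\big[\mathbf Z(Q_s(x))\,\big|\,W_s\big].
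\]
We take a version of $v$ that is jointly Borel in its two arguments. Given $X$, the variable $\mathbf Z(Q_s(x))$ is $\mathcal N(0,|Q_s(x)|^2)$. Hence
\[
\Big\|\max_{x\in\mathcal G}|v_s(W_s)_x|\Big\|_p\le\frac{Cp^{3/2}}{s\sqrt N}.
\]

We now use the superposition principle \cite[Theorem 8.2.1]{AGS}. It states the following. Suppose weakly continuous laws $\mu_s$ on a Euclidean space solve $\partial_s\mu_s+\operatorname{div}(v_s\mu_s)=0$ on a compact interval, with $\iint|v_s|^2d\mu_s\,ds<\infty$. Then there is a random absolutely continuous path $V$ with $V_s\sim\mu_s$ for all $s$ and $\dot V_s=v_s(V_s)$ for almost every $s$. Taking $\mu_s$ to be the law of $W_s$, Minkowski's inequality gives
\begin{equation}\label{eq:path}
\Big\|\max_{x\in\mathcal G}|V_1(x)-V_{1/N}(x)|\Big\|_p\le\frac{Cp^{3/2}}{\sqrt N}\int_{1/N}^1\frac{ds}s=\frac{Cp^{3/2}\log N}{\sqrt N}.
\end{equation}
The path $V$ does not depend on $p$.

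\emph{The endpoints.} At $s=1$ we have $W_1(x)=G_\sigma(x)+\mathbf Z(\chi(x))$, with $Z_q=\mathbf Z(\mathbf e_q)$. The last term has variance at most $L/N$.

At $s=1/N$ we use
\[
\sum_q(1-r^q)c_q(x)^2=\PP(Z\le x<rZ+sZ')=\int_r^1\frac{e^{-x^2/(1+t)}}{2\pi\sqrt{1-t^2}}\,dt\le s.
\]
This gives $|\Theta_{1/N}(x)|^2\le CL/N$. It also shows that $f_{1/N,x}(Z)$ differs from $\ind_{\{Z\le x\}}-\Phi(x)$ by at most $N^{-1/2}$ in $L^2$. With Lemma \ref{lem:lin}(c), we conclude that both $\max_{\mathcal G}|W_{1/N}-F|$ and $\max_{\mathcal G}|W_1-G_\sigma|$ have $L^p$ norm at most $Cp/\sqrt N$.

\emph{Between grid points.} On each of the $N$ intervals cut out by $\mathcal G$, the oscillation of $F$ is at most $KN^{-1/2}$ times one plus the number of $X_i$ in the interval. By Lemma \ref{lem:lin}(b), the largest oscillation has $L^p$ norm at most $Cp/\sqrt N$. The same holds for $G_\sigma$ by \eqref{eq:osc}.

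Finally, glue the pairs $(X,W_{1/N})$, $(V_{1/N},V_1)$ and $(W_1,G_\sigma)$ along their common marginals. The bounds above and \eqref{eq:path} prove Theorem \ref{thm:kmt}.\qed

\section{Proof of the rank-one perturbation bounds}\label{app:B}

We use two facts about centered Gaussian measures \cite{Bog}. They are log-concave. They also satisfy Anderson's inequality: adding an independent random vector cannot increase the probability of a symmetric convex set. The functions $c_2,\dots,c_{j+1}$ are linearly independent on $(-\infty,0]$. So Anderson's inequality gives, for every $j$,
\begin{equation}\label{eq:small}
\PP\Big(\sup_{x\le0}|U_\epsilon(x)|\le t\Big)\le C_jt^j.
\end{equation}

(a) The function $\Psi(t)=\PP(\|U_\epsilon\|_\infty\le t)$ is log-concave. By Anderson's inequality it is at least the corresponding probability for $K$ times a Brownian bridge. Kolmogorov's formula for that probability gives $\Psi(t)\ge e^{-C/t^2}$ for $t\le1$. Thus $\Psi$ is locally Lipschitz on $(0,\infty)$, and $\Psi(0+)=0$ by \eqref{eq:small}. For almost every $t\le1$, concavity of $\log\Psi$ and \eqref{eq:small} with $j=3$ give
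\[
\Psi'(t)\le\Psi(t)\,\frac2t\log\frac1{\Psi(t/2)}\le C.
\]
For $t>1$ we have $\Psi'\le(\log\Psi)'\le2\log(1/\Psi(1/2))\le C$.

(b) Anderson's inequality gives $\Delta_\epsilon\ge0$. For the upper bound, the difficulty is that $c_1$ does not lie in the Cameron--Martin space of $U_0$. We therefore modify it in the right tail.

For $k\ge0$ define $x_k$ by $1-\Phi(x_k)=2^{-k-1}$. Put $\mu_k=\E[Z|Z>x_k]$ and $v_k=\E[(Z-\mu_k)^2;Z>x_k]$. Since $\phi\le1$, we have $v_k\ge c8^{-k}$. The function
\[
f_k(z)=z-v_k^{-1}(z-\mu_k)\ind_{\{z>x_k\}}
\]
is orthogonal to $P_0$ and $P_1$, and $\E f_k(Z)^2\le C8^k$. Hence
\[
g_k(x)=\E[f_k(Z);Z\le x]=\sum_{q\ge2}\E[f_k(Z)P_q(Z)]\,c_q(x)
\]
has squared Cameron--Martin norm $m_k\le C8^k$ for $U_0$. Moreover, $g_k=c_1$ on $(-\infty,x_k]$. The Hellinger distance between the laws of $U_0$ and $U_0+\epsilon Z_1g_k$ equals that between $\mathcal N(0,1)$ and $\mathcal N(0,1+\epsilon^2m_k)$. It is therefore at most $C\epsilon^28^k$.

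Let $\mathcal B_k$ be the set of paths $f$ for which $k$ is the first index with $\sup_{x\le x_k}|f(x)|>t$. These sets partition $\{\|f\|_\infty>t\}$. Membership of $\mathcal B_k$ depends only on the path up to $x_k$, where $U_\epsilon=U_0+\epsilon Z_1g_k$. The Cauchy--Schwarz inequality then gives
\[
|\PP(U_\epsilon\in\mathcal B_k)-\PP(U_0\in\mathcal B_k)|\le C\epsilon^28^k\Big(\sqrt{\PP(U_\epsilon\in\mathcal B_k)}+\sqrt{\PP(U_0\in\mathcal B_k)}\Big).
\]
For $k\ge1$, a path in $\mathcal B_k$ satisfies $|f|\le t$ on $(-\infty,0]$, and $|f|>t$ somewhere beyond $x_{k-1}$. By \eqref{eq:small} and \eqref{eq:osc} with $j=p=32$, both probabilities are at most
\[
C\min(t^{32},2^{-16k}t^{-32})\le C2^{-8k}(1+t)^{-32}.
\]
The final bound also holds for $k=0$, by \eqref{eq:osc}. Since $\sum_k8^k2^{-4k}<\infty$, part (b) follows.

(c) For $\theta>0$ put $\delta_\theta(f)=\|f+\theta\phi\|_\infty+\|f-\theta\phi\|_\infty-2\|f\|_\infty$. This is non-negative and $4$-Lipschitz in $f$. By the symmetry of $Z_1$,
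\begin{equation}\label{eq:mean}
\int_0^\infty\Delta_\epsilon(t)\,dt=\E\|U_\epsilon\|_\infty-\E\|U_0\|_\infty=\tfrac12\E\,\delta_{\epsilon|Z_1|}(U_0).
\end{equation}
Write $U_0=U'+\tau_3Z_3c_3$ and condition on $(U',Z_1)$. The function $c_3(x)=(1-x^2)\phi(x)/\sqrt6$ satisfies $\max c_3>\max(-c_3)$. So the continuous function
\[
z\longmapsto\sup(U'+zc_3)-\sup(-U'-zc_3)
\]
tends to $\pm\infty$ as $z\to\pm\infty$, and has a zero $z^*$. Put $f=U'+z^*c_3$. Almost surely $f(1)=U'(1)\ne0$. Hence $f$ attains the values $\pm\|f\|_\infty$ at finite points $x_\pm$, and
\[
\delta_\theta(f)\ge\theta\,(\phi(x_+)+\phi(x_-)).
\]
By the Lipschitz property, $\delta_\theta(U_0)\ge c'\theta$ whenever $|\tau_3Z_3-z^*|\le c'\theta$, where $c'>0$ depends on $U'$. Since $Z_3$ has a positive continuous density,
\[
\liminf_{\epsilon\to0}\epsilon^{-2}\,\E\big[\delta_{\epsilon|Z_1|}(U_0)\,\big|\,U',Z_1\big]>0\quad\text{almost surely}.
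\]
By Fatou's lemma, the integral in \eqref{eq:mean} is at least $c\epsilon^2$ for small $\epsilon$. By (b), there is a fixed $T$ such that its part over $t>T$ is at most $c\epsilon^2/2$. Thus $\sup_t\Delta_\epsilon(t)\ge c\epsilon^2/(2T)$. This proves Proposition \ref{prop:pert}.\qed

\end{document}
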